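\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand\mE{\mathbb{E}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bg{\mathbf{g}}
\newcommand\bv{\mathbf{v}}
\newcommand\bd{\mathbf{d}}
\newcommand\be{\mathbf{e}}
\newcommand\bw{\mathbf{w}}
\newcommand\bW{\mathbf{W}}
\newcommand\bxi{\boldsymbol{\xi}}
\newcommand\bet{\boldsymbol{\eta}}
\newcommand\btau{\boldsymbol{\tau}}
\newcommand\ox{\overline{x}}
\newcommand\od{\overline{d}}
\newcommand\oH{\overline{H}}
\newcommand\oxi{\overline{\xi}}
\newcommand\otau{\overline{\tau}}
\newcommand\cF{\mathcal{F}}
\newcommand\cE{\mathcal{E}}
\newcommand\cG{\mathcal{G}}
\newcommand\cR{\mathcal{R}}
\newcommand\cV{\mathcal{V}}

\begin{document}
\title{Sharp Step Size and Batch Size Conditions for Variance-Reduced Decentralized Stochastic Quasi-Newton Methods}
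\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the decentralized stochastic quasi-Newton framework of Zhang, Liu, So and Ling, which combines SVRG, gradient tracking and arbitrary local Hessian inverse approximations with bounded positive eigenvalues. Let $\kappa=\kappa_F\kappa_H$ be the product of the condition numbers of the cost and of the approximations, $\delta$ the spectral gap, and $m$ the local sample size. For the same algorithm and assumptions, we prove linear convergence on a much larger parameter region. With a positive semidefinite mixing matrix, the number of iterations per digit of accuracy falls from $\widetilde{\mathcal O}(\kappa^2/\delta^2)$ to $\mathcal O(\kappa/\delta)$. The batch size falls from order $\min\{m,\kappa^2/\delta^2\}$ to order $1+b_*$, where $b_*=\min\{(m\delta)^{2/3},(m\delta)^{1/2}\kappa_H^{1/4},\kappa\}$. We also construct divergent instances. For $\kappa_H\ge2$, $\kappa_F\ge17$ and such mixing matrices, they show that our batch size condition is necessary on every network, and our step size condition on every vertex-transitive network, up to absolute constants. On the latter networks the optimally tuned framework needs $\Theta((1+b_*)\kappa/\delta)$ gradient evaluations per node and digit in the worst case when $m\le\kappa^2/\delta$. For larger $m$, $\mathcal O(m)$ evaluations suffice.
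\end{abstract}

\section{Introduction}
In decentralized learning, the data are spread over $n$ nodes that can only talk to their neighbors in a connected undirected graph. The common task is to compute
\begin{equation}\label{problem}
x^*=\arg\min_{x\in\mathbb R^d}F(x)\triangleq\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)\triangleq\frac1{m_i}\sum_{l=1}^{m_i}f_{i,l}(x),
\end{equation}
where the sample costs $f_{i,l}$ are private to node $i$. A node can exploit curvature without extra communication by multiplying its gradient estimate by a locally built matrix. These matrices differ between nodes, vary over time, and are correlated with the sampling noise. This paper determines what that freedom costs in step size, batch size and total work.

Below, $\kappa_F$ and $\kappa_H$ are the condition numbers of the cost and of the local matrices, $\kappa=\kappa_F\kappa_H$, and $\delta$ is the spectral gap. Complexities are quoted per node for $m_i=m$, without the factor $\log(1/\epsilon)$.

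\subsection{Decentralized Deterministic Algorithms}
Gradient tracking converges linearly with a fixed step size \cite{diging,quli}, and tolerates some mismatch between fixed scalar step sizes \cite{uncoord}. Its exact worst-case rate for a common step size and strongly convex local costs is given in \cite{tian}. Quasi-Newton variants with full local gradients include \cite{dmbfgs} and, for nonconvex costs, \cite{adadqn}. The Newton method of \cite{newton} exchanges compressed Hessians and uses multi-step consensus. Sampling noise is absent from all of these works.

\subsection{Decentralized Stochastic Algorithms}
Combining gradient tracking with SVRG \cite{svrg} gives GT-SVRG, for which \cite{xin} proves the gradient complexity $\mathcal O(m+\kappa_F^2\delta^{-2}\log\kappa_F)$. The first-order methods of \cite{li} attain $\mathcal O(m+\kappa_F)$, and $\mathcal O(m+\sqrt{m\kappa_F})$ with acceleration. These results do not allow local preconditioners.

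The closest work is that of Zhang, Liu, So and Ling \cite{part1,part2}, published in combined form as \cite{journal}. Their framework admits any local matrices with bounded positive eigenvalues, including their damped limited-memory DFP and BFGS updates. The main theorem of \cite{part1} requires a normalized step size of order $\delta^2/\kappa$, a long SVRG period and, when $\kappa_H\ge2$, batches of order $\min\{m,\kappa^2/\delta^2\}$. We know of no later improvement for this framework and of no lower bound for it.

We prove a convergence theorem whose parameter region contains that of \cite{part1}, together with a converse. The normalized step size no longer depends on $\kappa$, the period is arbitrary, and the critical batch size turns out to have three regimes. Table~\ref{tab} gives the comparison.

\begin{table}[h]
\centering
\caption{The framework of \cite{part1} with $W\succeq0$ and $\kappa_H\ge2$. Here $b_*=\min\{(m\delta)^{2/3},(m\delta)^{1/2}\kappa_H^{1/4},\kappa\}$. The last row assumes $\kappa_F\ge17$ and vertex-transitive $W$.}\label{tab}
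\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c|c}\hline
Result & Step size $\alpha LM_2$ & Batch size $b$ & Iterations & Gradient evaluations\\\hline
\cite[Theorem 1]{part1} & $\Theta(\delta^2/\kappa)$ & $\Theta(\min\{m,\kappa^2/\delta^2\})$ & $\mathcal O(\frac{\kappa^2}{\delta^2}\log\frac\kappa\delta)$ & $\mathcal O(m+b\frac{\kappa^2}{\delta^2}\log\frac\kappa\delta)$\\\hline
This paper, upper bound & $\Theta(\delta)$ & $\Theta(1+b_*)$ & $\mathcal O(\frac\kappa\delta)$ & $\mathcal O(m+(1+b_*)\frac\kappa\delta)$\\\hline
This paper, converse & must be $\mathcal O(\delta)$ & Theorem~\ref{thm-lower}(a) & $\Omega(\frac\kappa\delta)$ & $\Omega((1+b_*)\frac\kappa\delta)$\\\hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. Small-gain arguments in exponentially weighted norms were applied to gradient tracking in \cite{diging}. The separate role of negative mixing eigenvalues, and the propagation of noise through squared filter coefficients, appear in \cite{koloskova,alghunaim}. A batch size equal to the squared period, with the resulting exponent $2/3$, is known from nonconvex proximal SVRG \cite{reddi}. That a sample-dependent preconditioner can destroy convergence is known from the counterexamples to Adam \cite{adam}.

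\textbf{Notations.} The Euclidean norm is $|\cdot|$. For a stacked vector $\bx=[x_1;\cdots;x_n]$ we use the \emph{normalized} norm $\|\bx\|^2=\frac1n\sum_i|x_i|^2$. A bar denotes the average over the nodes, and $\bx_\perp$ has blocks $x_i-\ox$. We write $\bW=W\otimes I_d$ and $\nabla f(\bx)=[\nabla f_1(x_1);\cdots;\nabla f_n(x_n)]$. The eigenvalues of $W$ are $\lambda_1\ge\cdots\ge\lambda_n$, and $\mathrm i$ is the imaginary unit.

\section{Problem Formulation and Algorithm}
This section recalls the assumptions and the method of \cite{part1}. We change neither.

\subsection{Problem Formulation}
\begin{assumption}[Convexity and smoothness]\label{a1}
Every $f_{i,l}$ is convex, and its gradient is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Strong convexity]\label{a2}
$F$ is $\mu$-strongly convex with $\mu>0$.
\end{assumption}

Consider the pseudometric $\cV$ given by $\cV(x,y)^2=\frac1n\sum_i\frac1{m_i}\sum_l|\nabla f_{i,l}(x)-\nabla f_{i,l}(y)|^2$. We use three standard inequalities, of which the second is \cite[Lemma 1]{part1} averaged over the samples:
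\begin{align}
\cV(x,y)&\le L|x-y|,\label{lip}\\
\cV(x,y)^2&\le2L\big(F(x)-F(y)-\langle\nabla F(y),x-y\rangle\big),\label{breg}\\
2\mu\big(F(x)-F(x^*)\big)&\le|\nabla F(x)|^2.\label{pl}
\end{align}

\begin{assumption}[Mixing matrix]\label{a3}
$W\in\mathbb R^{n\times n}$, $n\ge2$, is symmetric, nonnegative and doubly stochastic. Its entry $w_{ij}$ is positive exactly when $i=j$ or $i$ and $j$ are neighbors in the connected graph.
\end{assumption}
It follows that $\sigma=\max\{|\lambda_2|,|\lambda_n|\}<1$. Put
\[
\delta=1-\sigma,\qquad\vartheta=\min\{1,1+\lambda_n\}\in[\delta,1].
\]
If $W\succeq0$, then $\vartheta=1$. This can always be arranged by using $(I_n+W)/2$, which at worst halves $\delta$. We call $W$ \emph{vertex-transitive} if the permutations commuting with it act transitively on the nodes. Rings, tori, hypercubes and complete graphs with uniform edge weights are examples.

\subsection{The General Framework}
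Fix a step size $\alpha>0$, batch sizes $1\le b_i\le m_i$ and a period $T\ge1$. The snapshot is $\tau_i^k=x_i^{t(k)}$, where $t(k)=T\lfloor k/T\rfloor$. At time $k$, node $i$ draws a uniformly random $b_i$-element subset $S_i^k$ of its samples and forms
\[
v_i^k=\frac1{b_i}\sum_{l\in S_i^k}\big(\nabla f_{i,l}(x_i^k)-\nabla f_{i,l}(\tau_i^k)\big)+\nabla f_i(\tau_i^k).
\]
Starting from a deterministic $\bx^0$ and $\bg^0=\bv^0=\nabla f(\bx^0)$, the method is
\begin{equation}\label{alg}
d_i^k=H_i^kg_i^k,\qquad\bx^{k+1}=\bW\bx^k-\alpha\bd^k,\qquad\bg^{k+1}=\bW\bg^k+\bv^{k+1}-\bv^k.
\end{equation}
Let $\cF^k$ be the history before the batches $S_i^k$ are drawn. These batches are independent of $\cF^k$, while $\bx^k$ and $\btau^k$ are $\cF^k$-measurable. The matrix $H_i^k$ is only required to be $\cF^{k+1}$-measurable. This generality is needed, because the DFP and BFGS updates of \cite{part2} build $H_i^k$ from $g_i^k$.

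\section{Convergence Analysis}
The only information about the local matrices is the following.
\begin{assumption}[Bounded Hessian inverse approximations]\label{a4}
Every $H_i^k$ is symmetric and satisfies $M_1I_d\preceq H_i^k\preceq M_2I_d$, where $0<M_1\le M_2$.
\end{assumption}

\subsection{Preliminaries}
As in \cite{part1}, let
\[
\kappa_F=\frac L\mu,\qquad\kappa_H=\frac{M_2}{M_1},\qquad\gamma=1-\frac{M_1}{M_2},\qquad B=\max_i\frac{m_i-b_i}{(m_i-1)b_i}\le1,
\]
where the last fraction is $0$ if $b_i=m_i$. We further define
\begin{equation}\label{defs}
\kappa=\kappa_F\kappa_H,\quad a=\alpha LM_2,\quad\nu=\frac a\delta,\quad\omega=\gamma^2+\nu,\quad s=10aT,\quad\Psi=\Psi(s)=\min\{s^2,\,s\sqrt{\kappa_H},\,\kappa\}.
\end{equation}
Thus $a$ is the normalized step size and $s$ is the normalized period. The error at time $k$ and the initial error are
\[
\cE_k=\mE\big[F(\ox^k)-F(x^*)+L\|\bx^k_\perp\|^2\big],\qquad\Delta_0=\cE_0+\|\bg_\perp^0\|^2/L.
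\]
Replacing $(f_{i,l},H_i^k,\alpha)$ by $(f_{i,l}/L,H_i^k/M_2,a)$ leaves $\bx^k$ unchanged. \emph{All proofs therefore take $L=M_2=1$}, so that $\alpha=a$, $\mu=1/\kappa_F$ and $M_1=1/\kappa_H=1-\gamma$.

For a horizon $N\ge1$ and $\rho>0$, the weighted norm of a random sequence is
\[
\|\bw\|_\rho^2=\sum_{k=0}^{N-1}e^{\rho k}\,\mE\|\bw^k\|^2,
\]
with $|\cdot|$ in place of $\|\cdot\|$ for sequences in $\mathbb R$ or $\mathbb R^d$. Define two linear filters by
\[
(\cR\bw)^k=\sum_{j=0}^{k-1}\bW^{k-1-j}\bw_\perp^j,\qquad\cG\bw=\bw-(I-\bW)\cR\bw.
\]
By substitution, $\by=\cG\bw$ solves $\by^0=\bw^0$ and $\by^{k+1}=\bW\by^k+\bw^{k+1}-\bw^k$. Hence $\bg=\cG\bv$. Note also that $\cG$ preserves averages over the nodes.

\begin{lemma}\label{lem-filter}
Let $0<\rho\le\delta/100$. For every sequence $\bw$, every martingale difference sequence $\bxi$ and every fixed vector $\by$,
\[
\|\cR\bw\|_\rho\le\frac{1.02}\delta\|\bw\|_\rho,\quad\|\cG\bw\|_\rho\le\frac{2.04}\vartheta\|\bw\|_\rho,\quad\|\cG\bxi\|_\rho^2\le\frac{2.04}\vartheta\|\bxi\|_\rho^2,\quad\|(\bW^k\by_\perp)_k\|_\rho\le\frac{1.01}{\sqrt\delta}\|\by_\perp\|.
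\]
\end{lemma}
\begin{proof}
It suffices to work in one eigenspace of $\bW$. For the eigenvalue $1$, $\cR$ vanishes and $\cG$ is the identity. For an eigenvalue $\lambda$ with $|\lambda|\le\sigma$,
\[
\sum_{j\ge1}e^{\rho j/2}|\lambda|^{j-1}=\frac1{e^{-\rho/2}-|\lambda|}\le\frac{1.02}{1-|\lambda|},\qquad\sum_{j\ge1}e^{\rho j}\lambda^{2j-2}=\frac1{e^{-\rho}-\lambda^2}\le\frac{1.02}{1-\lambda^2}.
\]
The first sum and Young's convolution inequality give the first two claims, since $1+1.02\frac{1-\lambda}{1-|\lambda|}\le2.04/\vartheta$. Martingale differences are orthogonal, so the second sum bounds their squared gain by $1+1.02\frac{1-\lambda}{1+\lambda}\le2.04/\vartheta$. The second sum also gives the last claim.
\end{proof}

\subsection{Main Theorem}
\begin{theorem}\label{thm-upper}
Let Assumptions \ref{a1}--\ref{a4} hold, and suppose that
\begin{equation}\label{cond}
\alpha\le\frac{\vartheta(1-\sigma)}{50LM_2},\qquad\omega B\Psi\le\frac\vartheta{200}.
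\end{equation}
Then, with an absolute constant $C$, the iterates of \eqref{alg} satisfy for all $k\ge0$
\begin{equation}\label{rate}
\cE_k\le\frac{C\Delta_0}{\delta^2}\,e^{-\rho_*k},\qquad\rho_*=\frac18\min\Big\{\alpha\mu M_1,\frac1T\Big\}.
\end{equation}
\end{theorem}

For the converse, fix $L,\mu,M_1,M_2,W$ and the sample sizes. An \emph{instance} consists of a dimension, sample costs, an initial point and a rule for $H_i^k$ that satisfy the assumptions with these constants.

\begin{theorem}\label{thm-lower}
In each of the following cases there is an instance with $\sup_k\cE_k=\infty$. Its costs are quadratic, and $H_i^k$ is a deterministic function of $i$, $k$ and $g_i^k$.
\begin{enumerate}
\item[(a)] $\kappa_F\ge2$, $m_i=m$, $b_i=b$, and $\gamma^2B\Psi\ge2\cdot10^7$. Here $W$ is arbitrary.
\item[(b)] $\kappa_F\ge17$, $\kappa_H\ge2$, $W$ is vertex-transitive, and $\alpha\ge36(1-\lambda_2)/(LM_2)$. Here $b_i$ and $T$ are arbitrary.
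\end{enumerate}
\end{theorem}

If $W\succeq0$ and $\kappa_H\ge2$, then $\vartheta=1$, $\sigma=\lambda_2$ and $\gamma^2\ge1/4$, while the step size condition gives $\omega\le1.02$. In the settings of Theorem~\ref{thm-lower}, both conditions in \eqref{cond} are then necessary up to absolute constants, which we have not optimized.

Call $(\alpha,b,T)$ \emph{safe} if $\cE_k\to0$ on every instance. The two theorems identify the cost of the best safe choice.

\begin{corollary}\label{cor}
Let $W\succeq0$, $m_i=m$, $b_i=b$, $0<\epsilon\le\delta/2$, and
\[
b_*=\min\big\{(m\delta)^{2/3},\ (m\delta)^{1/2}\kappa_H^{1/4},\ \kappa\big\}.
\]
\begin{enumerate}
\item[(a)] Take $\alpha=\delta/(50LM_2)$, $b=\min\{m,\lceil204b_*\rceil\}$ and $T=\lceil\min\{m/b_*,\kappa/\delta\}\rceil$. Then $\cE_k\le\epsilon\Delta_0$ after $\mathcal O(\frac\kappa\delta\log\frac1\epsilon)$ iterations and $\mathcal O\big((m+(1+b_*)\frac\kappa\delta)\log\frac1\epsilon\big)$ gradient evaluations per node.
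\item[(b)] Let $\kappa_F\ge17$, $\kappa_H\ge2$ and $W$ be vertex-transitive. There is an instance on which every safe choice needs $\Omega(\frac\kappa\delta\log\frac1\epsilon)$ iterations and $\Omega\big((1+b_*)\frac\kappa\delta\log\frac1\epsilon\big)$ gradient evaluations per node. The gradient bounds match whenever $m\le\kappa^2/\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
The function $\Psi$ is nondecreasing. Moreover $\Psi(m\delta/b_*)=b_*$, because each of its three terms is then at least $b_*$ and one of them equals $b_*$.

(a) Since $b_*\le m$, we have $T\le2m/b_*$ and $s=\delta T/5\le m\delta/b_*$. Hence $\Psi\le b_*$. Together with $B\le1/(204b_*)$ and $\omega\le1.02$, this gives \eqref{cond}. Now $1/\rho_*=400\kappa/\delta$, and $k$ iterations cost $\mathcal O(m+k(b+m/T))$ evaluations, where $m/T\le b_*+m\delta/\kappa$.

(b) A safe choice has $a<36\delta$ by Theorem~\ref{thm-lower}(b). It also has $a\le2$, as the instance $f_{i,l}=|x|^2/2$, $H_i^k=I$ shows. Take $f_{i,l}=\mu|x|^2/2$, $H_i^k=M_1I$ and equal nonzero initial points. Then $\cE_k=(1-a/\kappa)^{2k}\Delta_0$, so $\Omega(\frac\kappa a\log\frac1\epsilon)$ iterations are needed. Their average cost is $\Omega(b+m/T)$, so the total cost is
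\begin{equation}\label{cost}
\Omega\Big(\frac\kappa\delta\Big(b+\frac{m\delta}s\Big)\log\frac1\epsilon\Big).
\end{equation}
If $s\le m\delta/b_*$, the claim follows. Otherwise $\Psi\ge b_*$, and Theorem~\ref{thm-lower}(a) forces $Bb_*<8\cdot10^7$. Either $b\ge m/2\ge b_*/2$ or $B\ge1/(2b)$, and in both cases $b=\Omega(1+b_*)$. Finally, $m\delta\le\kappa^2$ implies $\kappa b_*\ge m\delta$, so the term $m$ in (a) is then absorbed.
\end{proof}

\begin{remark}[Comparison with \cite{part1}]
Theorem 1 of \cite{part1} assumes
\[
a\le\frac{(1-\sigma^2)^2}{200\kappa},\qquad B\le\frac1{160}\min\Big\{1,\frac{(1-\sigma^2)^2}{\gamma^2\kappa^2}\Big\},\qquad T\ge\frac{2\kappa}a\log\frac{280\kappa^2}{(1-\sigma^2)^2}.
\]
These conditions imply \eqref{cond} for every $W$ and $\kappa_H$. The first gives $a\le\delta^2/(50\kappa)\le\vartheta\delta/50$, and so $\nu\kappa B\le\delta/8000$. The second gives $135\gamma^2\kappa B\le(1-\gamma)\delta$, since $(1-\sigma^2)^2\le\frac{32}{27}\delta$ and $1/\kappa\le1-\gamma$. Bounding the minimum by the geometric mean, it also gives $80\gamma^2\kappa B\le\gamma\delta$. Thus $\omega B\Psi\le\delta/215+\delta/8000\le\vartheta/200$. For these parameters the bound \eqref{rate} shrinks by $e^{-1/8}<0.9$ per period, where $0.9$ is the factor in \cite{part1}.
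\end{remark}

\begin{remark}[Role of the batch size]
Theorem~\ref{thm-upper} allows $b_i=1$ once $s^2\le\vartheta/204$. This choice is safe but slow. In the setting of Corollary~\ref{cor}(b) with $m\ge2$ and large $\kappa$, safety with $b=1$ forces $s=\mathcal O(1)$, so \eqref{cost} is $\Omega(m\kappa\log\frac1\epsilon)$. This is a worst-case counterpart of the conjecture in \cite[Remark 1]{part1} that larger batches help. Even the best tuning does not recover the first-order bound $\mathcal O(m+\kappa_F)$ of \cite{li}. For $\kappa_H=2$, constant $\delta$ and $\kappa_F=m$, the cost is $\Theta(m^{3/2}\log\frac1\epsilon)$.
\end{remark}

\subsection{Linear Convergence Rate}
We prove Theorem~\ref{thm-upper} in four steps. Step I bounds the network errors, Step II the optimality gap, and Step III the sampling error. Step IV closes the loop. The main point is to measure the gradient in the metric $\oH^k$ in which the cost decreases, so that no condition number enters the step size.

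Assume \eqref{cond}. Then $a\le\nu\le\vartheta/50$ and $\omega\le1.02$. Fix $N\ge1$ and $0<\rho\le a/(2\kappa)$, so that Lemma~\ref{lem-filter} applies. The errors $\bxi^k=\bv^k-\nabla f(\bx^k)$ satisfy $\mE[\bxi^k|\cF^k]=0$. From $\bg=\cG\bv$ we obtain
\begin{equation}\label{split}
g_i^k=\overline{\nabla f}(\bx^k)+e_i^k+\eta_i^k,\qquad\be=(\cG\nabla f(\bx))_\perp,\qquad\bet=\cG\bxi,
\end{equation}
where $\overline e^k=0$ and $\overline\eta^k=\oxi^k$. Write
\[
\phi_k=F(\ox^k)-F(x^*),\quad q^k=\nabla F(\ox^k),\quad r_k=\langle q^k,\oH^kq^k\rangle^{1/2},\quad\beta_k=\|\bx_\perp^k\|+\gamma\|\be^k+\bet^k\|.
\]
Smoothness, Assumption~\ref{a4} and \eqref{pl} give
\begin{equation}\label{basic}
|\overline{\nabla f}(\bx^k)-q^k|\le\|\bx_\perp^k\|,\qquad|q^k|^2\le\kappa_Hr_k^2,\qquad2\phi_k\le\kappa r_k^2.
\end{equation}
We abbreviate
\[
X=\|\bx_\perp\|_\rho,\quad D=\|\bd\|_\rho,\quad Y=\|\bet\|_\rho,\quad Q=\|r\|_\rho,\quad J=\|\beta\|_\rho,\quad R=\frac{100}\delta\sqrt{\frac{\Delta_0}a},\quad Z=\sqrt\omega\,Y+R.
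\]
All of these are finite because $N$ is finite. The quantity $Z$ collects the noise and the initial error. Note that $\Delta_0\le10^{-4}aZ^2$.

\subsubsection{\bf Step I}
We first control the consensus error, the tracking error and the directions.
\begin{lemma}\label{lem-net}
We have $X\le1.02\nu D+0.03\sqrt\nu R$, and
\[
J\le0.07Q+1.07Z,\qquad\sqrt\nu D\le0.16Q+1.07Z,\qquad\sqrt\omega D\le1.09Q+1.07Z.
\]
\end{lemma}
\begin{proof}
Let $\bw^k=\nabla f(\bx^{k+1})-\nabla f(\bx^k)$, so that $\|\bw^k\|\le\|\bx^{k+1}-\bx^k\|$. Unrolling the recursions yields
\[
\bx_\perp^k=\bW^k\bx_\perp^0-a(\cR\bd)^k,\qquad\bx^{k+1}-\bx^k=(\bW-I)\bW^k\bx_\perp^0-a(\cG\bd)^k,\qquad\be^k=\bW^k\bg_\perp^0+(\cR\bw)^k.
\]
Since $0.03\sqrt\nu R=3\sqrt{\Delta_0/\delta^3}$, Lemma~\ref{lem-filter} gives the bound on $X$, as well as
\[
\|\be\|_\rho\le\frac{1.01}{\sqrt\delta}\|\bg_\perp^0\|+\frac{1.02}\delta\Big(\frac{2.02}{\sqrt\delta}\|\bx_\perp^0\|+\frac{2.04a}\vartheta D\Big)\le0.042D+0.03\sqrt\nu R.
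\]
Because $(H_i^k)^2\preceq H_i^k\preceq I$, \eqref{split} and \eqref{basic} imply $\|\bd^k\|\le r_k+\|\bx_\perp^k\|+\|\be^k\|+\|\bet^k\|$. Thus $D\le Q+Y+0.0624D+0.01R$, and so
\[
D\le1.07(Q+Y+0.01R).
\]
Multiplying by $\sqrt\nu$ and by $\sqrt\omega$ gives the last two claims. Finally, insert this bound into
\[
J\le(1.02\nu+0.042\gamma)D+\gamma Y+0.01R.
\]
The resulting coefficients of $Q$ and $R$ are at most $0.07$. That of $Y$ is at most $0.16\sqrt\nu+1.05\gamma\le1.07\sqrt\omega$.
\end{proof}

\subsubsection{\bf Step II}
Put $p^k=\od^k-M_1\oxi^k$. By \eqref{split},
\[
p^k=\oH^kq^k+\oH^k\big(\overline{\nabla f}(\bx^k)-q^k\big)+\frac1n\sum_i(H_i^k-M_1I)(e_i^k+\eta_i^k).
\]
We have $0\preceq H_i^k-M_1I\preceq\gamma H_i^k\preceq\gamma I$. The Cauchy--Schwarz inequality for these quadratic forms gives the first two relations below, and the third holds because $q^k$ is $\cF^k$-measurable:
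\begin{equation}\label{p}
\langle q^k,p^k\rangle\ge r_k^2-r_k\beta_k,\qquad|p^k|\le r_k+\beta_k,\qquad\mE\langle q^k,\od^k\rangle=\mE\langle q^k,p^k\rangle.
\end{equation}
Moreover, $\|\bx_\perp^{k+1}\|\le\sigma\|\bx_\perp^k\|+a\|\bd^k\|$. Convexity of the square turns this into
\begin{equation}\label{cons}
\|\bx_\perp^{k+1}\|^2\le\sigma\|\bx_\perp^k\|^2+a\nu\|\bd^k\|^2.
\end{equation}
Define $u_k=(\mE\|\bx_\perp^k\|^2)^{1/2}+(2\mE\phi_k)^{1/2}$, so that $\cE_k\le u_k^2$. The next lemma bounds every quantity by $Z$.

\begin{lemma}\label{lem-descent}
We have
\[
Q\le2.3Z,\quad\|p\|_\rho\le3.6Z,\quad\sqrt\nu D\le1.44Z,\quad\sqrt\omega D\le3.6Z,\quad u_N\le3.1\sqrt a\,Ze^{-\rho N/2}.
\]
\end{lemma}
\begin{proof}
Since $\ox^{k+1}=\ox^k-a\od^k$, smoothness and \eqref{p} give
\[
\mE\phi_{k+1}-\mE\phi_k\le-a\mE r_k^2+a\mE[r_k\beta_k]+\tfrac{a^2}2\mE\|\bd^k\|^2.
\]
Multiply by $e^{\rho k}/a$ and sum over $k<N$. Let $A=e^{\rho(N-1)}\mE\phi_N/a$. By \eqref{basic} and $\rho\le a/(2\kappa)$, the left side sums to
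\[
A-\frac{\phi_0}a-\frac{1-e^{-\rho}}a\sum_{k=1}^{N-1}e^{\rho k}\mE\phi_k\ \ge\ A-10^{-4}Z^2-\frac{Q^2}4.
\]
Therefore $A+\frac34Q^2\le10^{-4}Z^2+QJ+\frac\nu2D^2$. By Lemma~\ref{lem-net}, the right side is at most $0.0828Q^2+1.25QZ+0.58Z^2$. Hence
\[
A+\tfrac23Q^2\le1.25QZ+0.58Z^2.
\]
As $A\ge0$, this forces $Q\le2.3Z$. Maximizing over $Q$ gives $A\le1.2Z^2$. The bounds on $\|p\|_\rho\le Q+J$ and on $D$ now follow from Lemma~\ref{lem-net}.

Since $\sigma e^\rho\le1$, unrolling \eqref{cons} gives $e^{\rho(N-1)}\mE\|\bx_\perp^N\|^2\le\Delta_0+a\nu D^2\le2.08aZ^2$. The last claim follows from $e^{\rho/2}(\sqrt{2.08}+\sqrt{2.4})\le3.1$.
\end{proof}

\subsubsection{\bf Step III}
We now bound the noise in terms of the iterates. Let $\Gamma=(2.04\,\omega B/\vartheta)^{1/2}$. By \eqref{cond},
\begin{equation}\label{gamma}
\Gamma^2\Psi\le0.0102,\qquad\Gamma\sqrt\Psi\le0.101.
\end{equation}
Let $V$ and $U$ be the weighted norms of the sequences $\cV(\ox^k,\otau^k)$ and $u_{t(k)}$, respectively.

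\begin{lemma}\label{lem-var}
We have $\Gamma X\le0.12Z$, and
\begin{align}
Z&\le R+\Gamma\big(X+\|\btau_\perp\|_\rho+V\big),\label{loop1}\\
Z&\le R+\Gamma\big(X+\sqrt\kappa\,Q+U\big).\label{loop2}
\end{align}
\end{lemma}
\begin{proof}
Lemmas \ref{lem-net} and \ref{lem-descent}, with $B\le1$ and $\nu\le\vartheta/50$, give
\[
\Gamma X\le\sqrt{2.04\nu/\vartheta}\,\big(1.02\sqrt\nu\sqrt\omega D+0.03\sqrt\omega R\big)\le0.202\cdot0.56Z\le0.12Z.
\]
The mean of $b_i$ draws without replacement has variance $\frac{m_i-b_i}{(m_i-1)b_i}$ times that of one draw. With the triangle inequality and smoothness, this gives
\[
\mE[\|\bxi^k\|^2|\cF^k]\le\frac Bn\sum_i\frac1{m_i}\sum_l|\nabla f_{i,l}(x_i^k)-\nabla f_{i,l}(\tau_i^k)|^2\le B\big(\|\bx_\perp^k\|+\|\btau_\perp^k\|+\cV(\ox^k,\otau^k)\big)^2.
\]
Lemma~\ref{lem-filter} gives $Y^2\le2.04\|\bxi\|_\rho^2/\vartheta$, and \eqref{loop1} follows.

By \eqref{breg} with $y=x^*$, we have $\cV(\ox^k,\otau^k)\le\sqrt{2\phi_k}+\sqrt{2\phi_{t(k)}}$. Hence $\mE\|\bxi^k\|^2\le B(u_k+u_{t(k)})^2$. Since $\|u\|_\rho\le X+\sqrt\kappa Q$ by \eqref{basic}, we get \eqref{loop2}.
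\end{proof}

For short periods, we compare the iterate directly with its snapshot.

\begin{lemma}\label{lem-short}
If $\Psi<\kappa$ and $\rho T\le1/8$, then $\Gamma\|\btau_\perp\|_\rho\le0.39Z$ and $\Gamma V\le0.24Z$.
\end{lemma}
\begin{proof}
Since $e^{\rho T}\le1.14$, any nonnegative numbers $y_j$ satisfy
\begin{equation}\label{window}
\sum_{k<N}e^{\rho k}\sum_{j=\max\{k-T,0\}}^{k-1}y_j\le1.14\,T\sum_{j<N}e^{\rho j}y_j.
\end{equation}
If $s\le1$, then $\Gamma^2s\le2.04\omega/\vartheta$. If $s\ge1$, then $s\le\Psi$ and $\Gamma^2s\le0.0102$. Put $\theta=\sqrt{s\nu/(10\omega)}$. In both cases,
\begin{equation}\label{theta}
\Gamma\theta\le0.064,\qquad\Gamma^2T\Delta_0=\frac{\Gamma^2s\Delta_0}{10a}\le\frac{0.21\Delta_0}{a\delta}\le(0.005Z)^2.
\end{equation}

For $k<T$ we have $\btau^k=\bx^0$. For $k\ge T$, \eqref{cons} gives $\|\btau_\perp^k\|^2\le\|\bx_\perp^{k-T}\|^2+a\nu\sum_{j=k-T}^{k-1}\|\bd^j\|^2$. By \eqref{window} and $aT\nu=\theta^2\omega$,
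\[
\|\btau_\perp\|_\rho^2\le1.14\big(T\Delta_0+X^2+\theta^2\omega D^2\big).
\]
Thus $\Gamma\|\btau_\perp\|_\rho\le1.07(0.005+0.12+0.064\cdot3.6)Z\le0.39Z$.

Next, $\ox^k-\otau^k=-a\sum_{j=t(k)}^{k-1}(p^j+M_1\oxi^j)$. Apply the Cauchy--Schwarz inequality to the sum of the $p^j$ and orthogonality to the sum of the $\oxi^j$. With \eqref{window} and $\|\oxi\|_\rho\le Y$, we find
\[
S\triangleq\|\ox-\otau\|_\rho\le1.07\big(aT\|p\|_\rho+a\sqrt T\,Y\big)\le1.07(0.36s+\theta)Z.
\]
If $\Psi=s^2$, then \eqref{lip}, \eqref{gamma} and \eqref{theta} give $\Gamma V\le\Gamma S\le0.11Z$.

Otherwise $\Psi=s\sqrt{\kappa_H}$ and $s\ge1$, so $\theta\le0.317s$ and $S\le0.73sZ$. Convexity gives $\phi_j-\phi_{j+1}\le a\langle q^j,\od^j\rangle$. Using \eqref{breg} with $x=\otau^k$ and $y=\ox^k$, and then \eqref{p}, we obtain
\[
\tfrac12\mE\,\cV(\ox^k,\otau^k)^2\le\mE\big[\phi_{t(k)}-\phi_k+\langle q^k,\ox^k-\otau^k\rangle\big]\le a\sum_{j=t(k)}^{k-1}\mE\big[|q^j||p^j|\big]+\mE\big[|q^k||\ox^k-\otau^k|\big].
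\]
By \eqref{window} and $\|q\|_\rho\le\sqrt{\kappa_H}Q$, it follows that
\[
V^2\le2\sqrt{\kappa_H}\,Q\big(0.114s\|p\|_\rho+S\big)\le5.3\,s\sqrt{\kappa_H}\,Z^2.
\]
Hence $\Gamma V\le0.101\sqrt{5.3}\,Z\le0.24Z$.
\end{proof}

\subsubsection{\bf Step IV}
It remains to combine the estimates.
\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Note that $\rho_*=\frac18\min\{a/\kappa,1/T\}$. Let $C_0=32\sqrt aR=3200\sqrt{\Delta_0}/\delta$. We show that
\begin{equation}\label{goal}
u_N\le C_0e^{-\rho_*N/2}\quad\text{for all }N\ge0,
\end{equation}
which is \eqref{rate} with $C=3200^2$. The case $N=0$ is clear.

Suppose that $\Psi<\kappa$, and take $\rho=\rho_*$. Lemmas \ref{lem-var} and \ref{lem-short} give $Z\le R+(0.12+0.39+0.24)Z$. Thus $Z\le4R$, and Lemma~\ref{lem-descent} yields \eqref{goal}.

Suppose that $\Psi=\kappa$, and take $\rho=a/(2\kappa)$. By \eqref{gamma} and \eqref{loop2}, $Z\le R+(0.12+0.101\cdot2.3)Z+\Gamma U$. Lemma~\ref{lem-descent} then gives
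\[
u_N\le4.8\sqrt a\,(R+\Gamma U)\,e^{-\rho N/2}.
\]
Assume inductively that \eqref{goal} holds at all times before $N$. Since $t(k)\ge k-T$, $e^{\rho_*T}\le1.14$ and $\rho-\rho_*\ge3a/(8\kappa)$,
\[
a\Gamma^2U^2\le1.14\,a\Gamma^2C_0^2\,\frac{e^{(\rho-\rho_*)N}}{\rho-\rho_*}\le(0.177C_0)^2e^{(\rho-\rho_*)N}.
\]
Therefore $u_N\le(0.15+0.85)C_0e^{-\rho_*N/2}$, which completes the induction.
\end{proof}

\subsection{Sharpness of the Conditions}
We turn to Theorem~\ref{thm-lower}. Write $h=\kappa_H$ and $\bar M=(1+1/h)/2$. The first lemma lets us prescribe directions instead of matrices.

\begin{lemma}\label{lem-real}
If $|y-\bar Mg|\le\frac\gamma2|g|$, then $y=Hg$ for a symmetric $H$ with $h^{-1}I\preceq H\preceq I$.
\end{lemma}
\begin{proof}
Let $w=y-\bar Mg$. If $w=0$, take $H=\bar MI$. Otherwise let $O$ be the identity or the Householder reflection that maps $g/|g|$ to $w/|w|$. Take $H=\bar MI+\frac{|w|}{|g|}O$, whose eigenvalues lie in $[\bar M-\gamma/2,\bar M+\gamma/2]=[1/h,1]$.
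\end{proof}

The second lemma bounds the sampling noise from below.

\begin{lemma}\label{lem-sign}
Let $1\le b<m$. Let $\varepsilon_1,\dots,\varepsilon_m$ consist of $\lfloor m/2\rfloor$ pairs $(1,-1)$, plus one zero if $m$ is odd. The average $\zeta$ of $b$ draws without replacement satisfies $(\mE|\zeta|)^2\ge B/12$.
\end{lemma}
\begin{proof}
Let $P$ count the pairs of which exactly one member is drawn, and put $P_0=b(m-b)/m$. Then $P\le\min\{b,m-b\}\le2P_0$ and $\mE P=\lfloor m/2\rfloor\frac{2b(m-b)}{m(m-1)}\ge P_0$. Hence $\mE\sqrt P\ge\sqrt{P_0/2}$. Given $P$, the variable $b\zeta$ is a sum of $P$ independent random signs, with second moment $P$ and fourth moment at most $3P^2$. H\"older's inequality gives $\mE[|b\zeta|\mid P]\ge\sqrt{P/3}$. Thus $(\mE|\zeta|)^2\ge\frac{m-b}{6bm}\ge B/12$.
\end{proof}

In the next proof the matrices first move the mean iterate away from the snapshot with little descent. This creates sampling noise, which the matrices then convert into ascent.

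\begin{proof}[Proof of Theorem~\ref{thm-lower}(a)]
If $a>2$, the instance $f_{i,l}=|x|^2/2$, $H_i^k=I$ diverges. Assume $a\le2$.

\emph{The costs.} Let $\lambda$ be the point of $[1/\kappa_F,1/2]$ nearest to $\sqrt h/s$. For $x=(y,y')\in\mathbb R^2\times\mathbb R^2$ and $\varepsilon_l$ as in Lemma~\ref{lem-sign}, set
\[
f_{i,l}(x)=\frac\lambda2|y|^2+\frac14|y'|^2+\varepsilon_l\sqrt{\lambda/2}\,\langle y,y'\rangle.
\]
Write the Hessian as $A_0+\varepsilon_lA_1$. It consists of two equal $2\times2$ blocks with nonnegative determinant and trace $\lambda+1/2\le1$. Also $\nabla^2F=A_0\succeq\lambda I$. Hence Assumptions \ref{a1} and \ref{a2} hold. Identify $\mathbb R^2$ with $\mathbb C$, and start every node at $(1,0)$.

\emph{The matrices.} Given complex numbers $c_k$, chosen below, let $z_0=1$ and $z_{k+1}=(1-a\lambda c_k)z_k$. We arrange inductively that $\mE\ox^k=(z_k,0)$. Suppose this holds up to time $k$. We have
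\[
g_i^k=\tilde g_i^k+\zeta_i^kA_1(x_i^k-\tau_i^k),
\]
where the $\tilde g_i^k$ are $\cF^k$-measurable with average $A_0\ox^k$, and $\zeta_i^k$ is a copy of $\zeta$ independent of $\cF^k$. The map $(v,w)\mapsto\mE|v+\zeta w|$ is convex. Apply Jensen's inequality first over the history and the nodes, and then over $|\zeta|$. With Lemma~\ref{lem-sign}, this gives
\[
G_k\triangleq\frac1n\sum_i\mE|g_i^k|\ge\mE\sqrt{\lambda^2|z_k|^2+\tfrac\lambda2\zeta^2|z_k-z_{t(k)}|^2}\ge\sqrt{\lambda^2|z_k|^2+\tfrac{B\lambda}{24}|z_k-z_{t(k)}|^2}.
\]
The number $G_k$ is deterministic and depends only on the rule before time $k$. Prescribe
\[
d_i^k=\bar Mg_i^k+\frac{|g_i^k|}{G_k}\big((c_k-\bar M)\lambda z_k,\,0\big).
\]
Then $\mE\od^k=(c_k\lambda z_k,0)$, so $\mE\ox^{k+1}=(z_{k+1},0)$. By Lemma~\ref{lem-real}, these directions come from admissible matrices if $|c_k-\bar M|\lambda|z_k|\le\gamma G_k/2$. Since $\bar M^2-\gamma^2/4=1/h$, it suffices that $z_k\ne0$ and
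\begin{equation}\label{adm}
|c_k|^2-\Big(1+\frac1h\Big)\operatorname{Re}c_k+\frac1h\le\frac{\gamma^2B}{96\lambda}\Big|1-\frac{z_{t(k)}}{z_k}\Big|^2.
\end{equation}

\emph{The trajectory.} Let $\varphi=a\lambda/\sqrt h$. Since $\Psi\ge2\cdot10^7$, we have $\varphi\le\max\{a/s,a/(\kappa_F\sqrt h)\}\le2/\sqrt\Psi\le1/30$ and $T\ge\sqrt\Psi/20\ge3$. Set
\[
K=\big\lfloor\min\{T/3,1/(30\varphi)\}\big\rfloor\ge1,\qquad\Phi=K\varphi.
\]
Then $\frac1{60}\min\{s\lambda/\sqrt h,1\}\le\Phi\le\frac1{30}$. In the cases $\lambda=1/2\le\sqrt h/s$, $\lambda=\sqrt h/s$ and $\lambda=1/\kappa_F\ge\sqrt h/s$, the quantity $\min\{s^2\lambda,h/\lambda\}$ equals $s^2/2$, $s\sqrt h$ and $\kappa$, respectively. Hence $h\Phi^2/\lambda\ge\Psi/7200$. By the hypothesis on $\gamma^2B\Psi$, the right side of \eqref{adm} is at least $16/h$ whenever
\begin{equation}\label{far}
|1-z_{t(k)}/z_k|\ge0.9\Phi.
\end{equation}
Divide each period into three phases.
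\begin{enumerate}
\item For $K$ steps, use the number $c$ with $|c|=h^{-1/2}$, $\operatorname{Re}c=2/(h+1)$ and $\operatorname{Im}c\le0$. The left side of \eqref{adm} is zero. The multiplier $w=1-a\lambda c$ satisfies $|w-1|=\varphi$, $0\le\arg w\le2\varphi$ and $|w|\ge1-2a\lambda/h$. The binomial theorem gives $|w^K-1|\ge\Phi-(e^\Phi-1-\Phi)\ge\Phi-\Phi^2$, and $|w^K|\le e^\Phi$. So \eqref{far} holds at the end of this phase.
\item For $K$ steps, use $c=(1-e^{\mathrm i\varphi})/(a\lambda)$. Here $\operatorname{Re}c\ge0$ and $|c|\le h^{-1/2}$, so the left side of \eqref{adm} is at most $2/h$. The modulus of $z_k/z_{t(k)}$ stays fixed while its argument increases within $[0,3\Phi]$. Thus \eqref{far} persists.
\item For the remaining $T-2K\ge K$ steps, use $c=-3/h$. The left side of \eqref{adm} is at most $16/h$. The argument of $z_k/z_{t(k)}$ stays in $[\Phi,3\Phi]$, so $|1-z_{t(k)}/z_k|\ge\sin\Phi\ge0.9\Phi$.
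\end{enumerate}
Therefore \eqref{adm} holds at every step. Since $0<a\lambda/h\le1/30$, each period multiplies $|z_k|$ by at least $[(1-2a\lambda/h)(1+3a\lambda/h)]^K>1$. As $\cE_k\ge\lambda|z_k|^2/2$ by Jensen's inequality, the error is unbounded.
\end{proof}

For the step size, we couple the average to the slowest network mode and produce a growing oscillation.

\begin{proof}[Proof of Theorem~\ref{thm-lower}(b)]
Let $\ell=1-\lambda_2$, and let $r$ be the multiplicity of $\lambda_2$. By vertex-transitivity, the projector onto this eigenspace has a constant diagonal. The rows of an orthonormal basis matrix of the eigenspace therefore have equal norms. Rescaling them gives unit vectors $\psi_i\in\mathbb R^r$ with $\sum_jw_{ij}\psi_j=\lambda_2\psi_i$ and $\sum_i\psi_i=0$.

\emph{The costs.} On $\mathbb C^{1+r}\cong\mathbb R^{2+2r}$, let every sample at node $i$ be the quadratic form with Hessian
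\[
A_i=I-\tfrac1{17}[4;-\psi_i][4;-\psi_i]^\top.
\]
Each $A_i$ is an orthogonal projector, and $\frac1n\sum_iA_i=I-\frac1{17}\operatorname{diag}(16,\frac1n\sum_i\psi_i\psi_i^\top)\succeq\frac1{17}I$. Hence Assumptions \ref{a1} and \ref{a2} hold, and there is no sampling noise.

Represent a stacked vector with blocks $[y_1;y_2\psi_i]$ by $y\in\mathbb C^2$. Every block has norm $|y|$. In these coordinates $\bW$ acts as $W_0=\operatorname{diag}(1,1-\ell)$, and $\nabla f$ acts as $Ay=\frac{y_1+4y_2}{17}[1;4]$. Let $M\in\mathbb C^{2\times2}$ be any matrix with $\|M-\bar MI\|_2\le\gamma/2$. By Lemma~\ref{lem-real}, admissible local matrices realize the recursion
\begin{equation}\label{reduced}
x^{k+1}=W_0x^k-aMg^k,\qquad g^{k+1}=W_0g^k+A(x^{k+1}-x^k).
\end{equation}

\emph{An unstable mode.} Put
\[
p=\frac{\mathrm i\ell}{\sqrt{15}},\qquad\theta=\frac{4p}{p+\ell}=\frac{1+\mathrm i\sqrt{15}}4,\qquad c=-\frac{17p}a-\bar M(1+\theta^2),\qquad M=\bar MI+\frac c4\begin{bmatrix}1\\\theta^{-1}\end{bmatrix}\begin{bmatrix}1&\theta^{-1}\end{bmatrix}.
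\]
We have $|\theta|=1$, $|1+\theta^2|=1/2$ and $\bar M\le3/4$. Thus $|c|\le\frac{17}{36\sqrt{15}}+\frac38\le\frac12\le\gamma$, and $\|M-\bar MI\|_2=|c|/2\le\gamma/2$.

Let $\Lambda=\operatorname{diag}(p,p+\ell)$, $\hat g=[1;\theta]$ and $\hat x=-a\Lambda^{-1}M\hat g$. Then
\[
\hat x_1+4\hat x_2=-\frac ap\begin{bmatrix}1&\theta\end{bmatrix}M\hat g=-\frac ap\big(\bar M(1+\theta^2)+c\big)=17.
\]
Hence $A\hat x=[1;4]$ and $\Lambda\hat g=pA\hat x$. It follows that $(1+p)^k(\hat x,\hat g)$ solves \eqref{reduced}. This solution is unbounded, because $|1+p|>1$.

\emph{Initialization.} The state $(\hat x,\hat g)$ lies in the three-dimensional invariant space $\{g_1=(Ax)_1\}$. The permitted initial states form its two-dimensional subspace $\{g=Ax\}$. One step from $x^0=[1;0]$ leaves this subspace, since $g^1-Ax^1=(W_0-I)Ax^0\ne0$. The permitted initial states and their successors thus span the invariant space, so some permitted initial state has an unbounded orbit. If $x^k$ were bounded on this orbit, then $g^k$ would be bounded too, because $g_1^k=(Ax^k)_1$ and $|\lambda_2|<1$. Therefore $x^k$ is unbounded, and so is $\cE_k$.
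\end{proof}

\section{Conclusions}
For positive semidefinite mixing matrices, the framework of \cite{part1} converges linearly when $\alpha LM_2/\delta$ and $B\min\{s^2,s\sqrt{\kappa_H},\kappa_F\kappa_H\}$ are below absolute constants. For $\kappa_H\ge2$, $\kappa_F\ge17$ and vertex-transitive networks, neither condition can be relaxed by more than a constant factor. This determines the optimal worst-case iteration complexity of the framework, and its gradient complexity when $m\le\kappa^2/\delta$.

The lower bounds concern the whole class of matrices in Assumption~\ref{a4}. They do not say that the DFP or BFGS rules of \cite{part2} diverge, only that a better guarantee for those rules must use more than eigenvalue bounds. We do not claim sharpness as $\kappa_H\to1$ or as $\lambda_n\to-1$.

\end{document}
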